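# Linear manifold estimation from fewer curves than components: sharp minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the time-varying linear constraints of multivariate functional data can be estimated when there are fewer subjects than free components. The minimax rate is obtained up to constants, jointly in the number of subjects, components and time points and in the noise level. No sparsity is assumed, and one subject can suffice. For curves of Brownian regularity and coefficients of smoothness $s$, observed with noise at $T$ times, the rate is $T^{-\{2s/(2s+1)\}^2}$. The classical nonparametric exponent is thus squared. For curves of regularity $H$, consistent estimation is possible when $s>H-1/2$ and impossible when $s<H-1/2$. The rate is attained by filtering the linear combination before minimizing its variance, whereas unfiltered local least squares is polynomially slower. The results also give the minimax rate for time-varying cointegration with several exogenous regressors.

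**Keywords:** Multivariate functional data, Linear manifold, Minimax rate, Varying coefficients, Cointegration

## 1 Introduction

Brain imaging studies often record many curves on few subjects. The fMRI data analyzed by Pircalabelu and Claeskens (2022) contain $n=6$ subjects, $T=108$ time points and $M=64$ or $122$ regions, depending on the coarseness scale. The object of interest is the linear manifold of Chiou and Müller (2014), a collection of time-varying linear combinations of the component curves that vanish identically.

At a fixed time, $n$ subjects span at most $n$ directions, so most linear combinations that vanish in the sample do not vanish in the population. Pircalabelu and Claeskens (2022) address this by keeping a few Karhunen–Loève scores per curve and imposing a sparse graph on them. Their error bound for the manifold tends to zero only if $n$ grows faster than $M^3$. Whether the manifold can be recovered when $n<M$, and how accurately, was left open.

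Our purpose is to answer this question for Gaussian curves of finite regularity. The fine oscillations of such curves point in new directions from one short time interval to the next, and they can replace the missing subjects. We quantify this exchange by matching upper and lower bounds, with no logarithmic gap. Three conclusions follow.

1. At a fixed noise level and for curves of Brownian regularity, Lipschitz constraints can be estimated consistently exactly when the number of free components is $o(n\sqrt T)$.
2. The exponent of the rate jumps when the number of subjects falls below the number of free components. In the Brownian case it drops from $2s/(2s+1)$ to $\{2s/(2s+1)\}^2$.
3. With fewer subjects than free components, consistency fails even without noise once the curves are more than half a derivative smoother than the coefficients.

Section 2 introduces the model and Section 3 the estimator. Section 4 states the main results and Section 5 applies them. Section 6 treats a formulation in which no component is singled out, and Section 7 concludes. All proofs are in the Supplementary Materials.

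## 2 Linear manifold with few subjects

Suppose that $M$ centered curves on $[0,1]$ satisfy $K$ linear constraints, which can be solved for $K$ of the components. The other $p=M-K$ components form a centered Gaussian process $U(t)\in\mathbb R^p$ with unknown covariance $G(t,t')=E\{U(t)U(t')^\top\}$. The constraints can be estimated one at a time, so we take $K=1$. For independent copies $U_1,\dots,U_n$ and times $t_l=l/T$, $l=1,\dots,T$, we observe

$$
X_{il}=U_i(t_l)+\tau e_{il},\qquad Y_{il}=\beta(t_l)^\top U_i(t_l)+\sigma\varepsilon_{il}. \tag{1}
$$

The errors $e_{il}\in\mathbb R^p$ and $\varepsilon_{il}\in\mathbb R$ are independent standard Gaussian and independent of the curves. The levels $\tau,\sigma\ge0$ are known. The case $\tau=\sigma$ puts the same noise on every component, and $\tau=0$ is the concurrent regression model. If $n\ge2$, unknown mean functions can be removed at the cost of replacing $n$ by $n-1$.

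Write $|\cdot|$ for the Euclidean norm. Fix $s>0$ and put $r=\lfloor s\rfloor$. The class $\mathcal B_s$ consists of all $\beta:[0,1]\to\mathbb R^p$ with $\sup|\beta|\le1$ such that, on every interval $I$, some polynomial $Q$ of degree at most $r$ satisfies $\sup_I|\beta-Q|\le|I|^s$. This is a Hölder–Zygmund ball, equivalent to an ordinary Hölder ball when $s$ is not an integer. The minimax risk is

$$
\mathcal R=\inf_{\hat\beta}\sup_{\beta\in\mathcal B_s}E\int_0^1|\hat\beta(t)-\beta(t)|^2\,dt .
$$

Several lines of work are related. The theory of Chiou and Müller (2014) lets the number of subjects grow, as does the usual theory of longitudinal varying-coefficient models (Fan and Zhang, 2000; Huang et al., 2004). The minimax results of Klopp and Pensky (2015) use a fresh covariate vector for each observation. In these settings the local design does not degenerate. Zhang et al. (2018) learn linear relations between curves under sparsity.

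For $n=1$ and Brownian $U$, model (1) is the time-varying cointegration model of Park and Hahn (1999). The closest work is Phillips et al. (2017). They discovered that the local design matrix degenerates when $p\ge2$, and derived direction-dependent limit laws for kernel estimators. To our knowledge the optimal rate was not known, even in this case.

Our estimator combines two known ideas. The first is differencing to remove a smooth nuisance (Yatchew, 1997). Datta and Stein (2025) use it to estimate a constant slope under an additive Gaussian confounder, and a half-derivative threshold for consistency already appears in their work. The second is filtering at one scale and averaging at a longer one, as in spot volatility estimation (Hoffmann et al., 2012). In our problem there is no confounder: the fine-scale part of $\beta$ itself obstructs the estimation of its coarse-scale part.

## 3 Obtaining the filtered estimator

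Let $H>0$ be the regularity of the curves, defined in Section 4, and put $k=\lfloor2H\rfloor+1$. The estimator uses two integers, $L>2r+k$ and $J$.

**Step 1:** Cover $[0,1]$ by consecutive *windows* of length $h=LJ/T$, shifting the last one so that it ends at $1$. Divide each window into $J$ *cells* of length $\ell=L/T$, each containing $L$ grid points. The remaining steps are carried out in each window $I$.

**Step 2:** On each cell, let $(w_l)$ be the values of the discrete orthogonal polynomial of degree $2r+k$, normalized so that $\sum w_l^2=1$ over the cell. These weights annihilate all polynomials of lower degree.

**Step 3:** Let $\mathcal P_r$ be the space of $\mathbb R^p$-valued polynomials of degree at most $r$, with $\|Q\|^2=h^{-1}\int_I|Q|^2$. For subject $i$ and cell $b$, define $x_{ib}\in\mathcal P_r$ and $y_{ib}\in\mathbb R$ by

$$
\langle x_{ib},Q\rangle=\sum_{l\in b}w_lQ(t_l)^\top X_{il},\qquad y_{ib}=\sum_{l\in b}w_lY_{il}.
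$$

**Step 4:** Define the symmetric operator $\Omega$ by $\langle Q,\Omega Q\rangle=J^{-1}\sum_b\sum_{l\in b}w_l^2|Q(t_l)|^2$, and compute

$$
\hat\Gamma=\frac1{nJ}\sum_{i,b}x_{ib}\otimes x_{ib}-\tau^2\Omega,\qquad
\hat Q=\hat\Gamma^{-1}\frac1{nJ}\sum_{i,b}x_{ib}y_{ib}.
$$

Set $\hat Q=0$ if $\hat\Gamma$ is not positive definite.

**Step 5:** For $t\in I$, let $\hat\beta(t)$ be the projection of $\hat Q(t)$ onto the unit ball.

Apart from the noise correction, $\hat Q$ minimizes the empirical variance of the *filtered* linear combination $Y-Q^\top X$.

## 4 Theoretical properties of the filtered estimator

**Regularity conditions.** For finitely many times $u_l\in[0,1]$ and vectors $a_l\in\mathbb R^p$, let

$$
\|a\|_H^2=\int_{\mathbb R}\Big|\sum_la_le^{\mathrm i\omega u_l}\Big|^2(1+\omega^2)^{-H-1/2}\,d\omega .
$$

We assume that, for some $\kappa\ge1$ and $\eta\in(0,1)$:

(a) The variance of $\sum_la_l^\top U(u_l)$ is at most $\kappa\|a\|_H^2$. It is at least $\kappa^{-1}\|a\|_H^2$ whenever $\sum_la_lu_l^j=0$ for $0\le j<k$. Moreover, $G(\frac12,\frac12)\succeq\kappa^{-1}I_p$.

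(b) For every $t'$ and every interval $I$, the function $G(\cdot,t')$ is within $\kappa|I|^{2H}$ of a matrix polynomial of degree less than $k$, uniformly on $I$ and in spectral norm.

(c) We have $n\le(1-\eta)p$, $\sigma^2\le T$ and $s\ne H-1/2$. Either $\tau=0$, or $\tau\le\sigma$ and $s\ge H$.

Conditions (a) and (b) say that the curves have regularity $H$ in every direction. They allow all components to be dependent. They hold for every stationary process whose spectral density matrix lies between constant multiples of $(1+\omega^2)^{-H-1/2}I_p$; for (b), split the spectral integral at $|\omega|=1/|I|$ and Taylor expand the low frequencies. They also hold for Brownian motion, with $H=1/2$.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,H,\kappa,\eta$. Put

$$
\rho=\frac pn,\qquad \ell_*=\max\Big\{\Big(\frac{\sigma^2}T\Big)^{\frac1{2s+1}},\ \frac1T\Big\},
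$$

$$
h_1=\big(\rho\,\ell_*^{\,2s+1-2H}\big)^{\frac1{2s+1}},\qquad
h_2=\Big(\frac{\rho^{2H+1}\sigma^2}{T}\Big)^{\frac1{2s+2H+1}},\qquad
h_3=\frac\rho T,
$$

and $h_*=\min\{1,\max(h_1,h_2,h_3)\}$.

To tune the estimator, let $\ell_0=\min(\ell_*,h_*/\rho)$ and take $L=(2r+k+1)\lceil T\ell_0\rceil$ and $J=\lceil C_0h_*/\ell_0\rceil$, where $C_0$ is a sufficiently large constant. If $h_*=1$ or $LJ>T$, take $\hat\beta=0$.

**Proposition 1.** *Under conditions (a)–(c),*

$$
\sup_{\beta\in\mathcal B_s}E\int_0^1|\hat\beta-\beta|^2\lesssim h_*^{2s}.
$$

**Proposition 2.** *Under conditions (a) and (c), $\mathcal R\gtrsim h_*^{2s}$. This holds for every admissible covariance $G$, even if $G$ and the entire paths $U_1,\dots,U_n$ are known.*

Together they give the main result.

**Theorem 1.** *Under conditions (a)–(c), uniformly in $n,p,T,\sigma$ and $\tau$,*

$$
\mathcal R\asymp\min\Big\{1,\ \big(\rho\,\ell_*^{\,2s+1-2H}\big)^{\frac{2s}{2s+1}}+\Big(\frac{\rho^{2H+1}\sigma^2}T\Big)^{\frac{2s}{2s+2H+1}}+\Big(\frac\rho T\Big)^{2s}\Big\}.
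$$

Informally, the first term arises as follows. At scale $\ell$, the oscillations of $U$ have size $\ell^H$ and carry information on $\beta$. They compete with the noise, and with oscillations of $\beta$ of size $\ell^s$ multiplied by the level of $U$. The most informative scale is $\ell_*$, and information from that scale must be pooled over the longer scale $h_1$. The other two terms take over when a window contains too few cells of length $\ell_*$ to span $p$ directions.

For fixed $n<p$ and fixed $\sigma>0$, the first term dominates. As $T\to\infty$,

$$
\mathcal R\asymp T^{-\frac{2s}{2s+1}\cdot\frac{2s+1-2H}{2s+1}}\quad\text{if }s>H-\tfrac12,\qquad\qquad \mathcal R\asymp1\quad\text{if }s<H-\tfrac12 . \tag{2}
$$

The second statement also holds when $\sigma=0$. For comparison, a few more subjects restore the rate of Stone (1982).

**Proposition 3.** *Fix $p$, $n\ge p+2$ and $\sigma>0$, and let $\tau=0$. Assume (a) and $G(t,t)\succeq\kappa^{-1}I_p$ for all $t$. Then $\mathcal R\asymp T^{-2s/(2s+1)}$, with constants that also depend on $n,p,\sigma$.*

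Without the filter, local least squares does not attain (2).

**Proposition 4.** *Let $n=1$, $p=2$, $\tau=0$, and let $U$ be standard Brownian motion. Let $\tilde\beta$ minimize $\sum_l\{Y_{1l}-Q(t_l)^\top X_{1l}\}^2$ over $Q\in\mathcal P_r$ in each window. If $h\to0$ and $Th\to\infty$, then eventually*

$$
\sup_{\beta\in\mathcal B_s}E\int_0^1|\tilde\beta-\beta|^2\gtrsim h^{2s-1}+\frac{\sigma^2}{Th^2}.
$$

For $s>1/2$ this is at least of order $(\sigma^2/T)^{(2s-1)/(2s+1)}$. At a fixed noise level and $s=1$, the exponent is $1/3$, against the optimal $4/9$. For $s\le1/2$, least squares is inconsistent, while the filtered estimator is consistent.

## 5 Applications

**How fine a parcellation can be used.** Fix $\sigma>0$ and let $s\ge H$. Under (a)–(c), Theorem 1 shows that consistent estimation is possible if and only if

$$
p=o\big(nT^{1/(2H+1)}\big).
$$

This criterion applies separately at each coarseness scale. The information comes from the high-frequency part of the curves, which truncation to a few leading scores discards.

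**What a graph contributes.** Suppose that a known graph restricts the constraint to $d$ of the free components. The results then apply with $p$ replaced by $d$. For fixed dimensions and in the setting of Proposition 3, the graph improves only the constant if $d>n$, but it improves the exponent if $d\le n-2$.

**Time-varying cointegration.** Let $y_l=\beta(l/T)^\top x_l+\varepsilon_l$, where $x_l$ is a standard Gaussian random walk in a fixed dimension $p\ge2$, independent of the standard Gaussian errors. Dividing by $\sqrt T$ gives (1) with $n=1$, $H=1/2$, $\tau=0$ and $\sigma=T^{-1/2}$. For $s\ge1/2$ the minimax rate is therefore

$$
T^{-8s^2/(2s+1)^2}.
$$

For $s=1$ and $p=2$ this is $T^{-8/9}$, while the estimator of Proposition 4 can do no better than $T^{-2/3}$.

## 6 Extensions

Model (1) singles out one component, whereas a linear manifold treats all components alike. Suppose now that $\tau=\sigma$ and that we observe only $Z_{il}=O(X_{il}^\top,Y_{il})^\top$, where $O$ is an unknown orthogonal matrix. The target is the line spanned by the normal vector $N(t)=O(-\beta(t)^\top,1)^\top$.

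In each window, form $\hat\Gamma$ as in Section 3, with $Z$ in place of $X$ and with $\mathbb R^{p+1}$-valued polynomials. Let $e$ be a constant unit vector minimizing $\langle e,\hat\Gamma e\rangle$. Let $\hat N$ minimize $\langle Q,\hat\Gamma Q\rangle$ subject to $e^\top Q(t)\equiv1$. If there is no unique minimizer, or if $h_*=1$ or $LJ>T$, use any unit vector.

**Proposition 5.** *Assume (a)–(c) and $s\ge2H$. Uniformly in $O$ and $\beta\in\mathcal B_s$,*

$$
E\int_0^1\sin^2\angle\{\hat N(t),N(t)\}\,dt\lesssim h_*^{2s},
$$

*and this rate is minimax optimal.*

## 7 Discussion

For Gaussian curves of finite regularity, Theorem 1 determines how far dense sampling in time can compensate for a shortage of subjects. It also identifies when further structure, such as a sparse graph, is indispensable.

Some cases are not covered: the boundary $s=H-1/2$, the transition where $n/p\to1$, and noisy free components when $s<H$. The tuning uses $s$, $H$ and the noise levels, and we have not studied adaptation to them.

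## References

Bahouri, H., J.-Y. Chemin, and R. Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Chiou, J.-M. and H.-G. Müller (2014). Linear manifold modelling of multivariate functional data. *Journal of the Royal Statistical Society, Series B* 76, 605–626.

Datta, A. and M. L. Stein (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Fan, J. and J.-T. Zhang (2000). Two-step estimation of functional linear models with applications to longitudinal data. *Journal of the Royal Statistical Society, Series B* 62, 303–322.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

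Hoffmann, M., A. Munk, and J. Schmidt-Hieber (2012). Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1186–1216.

Huang, J. Z., C. O. Wu, and L. Zhou (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statistica Sinica* 14, 763–788.

Klopp, O. and M. Pensky (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *The Annals of Statistics* 43, 1273–1299.

Park, J. Y. and S. B. Hahn (1999). Cointegrating regressions with time varying coefficients. *Econometric Theory* 15, 664–703.

Phillips, P. C. B., D. Li, and J. Gao (2017). Estimating smooth structural change in cointegration models. *Journal of Econometrics* 196, 180–195.

Pircalabelu, E. and G. Claeskens (2022). Linear manifold modeling and graph estimation based on multivariate functional data with different coarseness scales. ISBA Reprint 2022/28, UCLouvain.

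Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* 10, 1040–1053.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.

Zhang, C., H. Yan, S. Lee, and J. Shi (2018). Dynamic multivariate functional data modeling via sparse subspace learning. arXiv:1804.03797.

# Supplementary Materials

Throughout, $c$ and $C$ denote positive constants. Note that $k>H$ and $2k\ge2H+1$. Since $\rho\ge1$ and $\ell_*\le1$, we also have $1/T\le\ell_*\le\min(h_1,h_*)$.

## 1 Proof of Proposition 1

Fix a window $I$ and put $\lambda=T\ell^{2H+1}$. For later use in Proposition 5, we extend the definitions of $x_{ib}$, $\Omega$ and $\hat\Gamma$ to the space $\mathcal P_{2r}$. Equivalence of norms, applied to each coordinate, gives

$$
\sup_I|Q|+h\sup_I|Q'|\lesssim\|Q\|,\qquad Q\in\mathcal P_{2r}. \tag{S1}
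$$

**Lemma 1.** *Let $a_l=w_lQ_b(t_l)$ on each cell $b$, where $Q_b\in\mathcal P_{2r}$ may depend on the cell, and let $a_l=0$ outside the window. With $|a|^2=\sum_l|a_l|^2$,*

$$
\operatorname{var}\Big\{\sum_la_l^\top U(t_l)\Big\}\asymp\lambda|a|^2 .
$$

*Proof.* The sequence $a$ has $k$ vanishing moments on each cell. By (a), the variance is therefore comparable to

$$
\|a\|_H^2=T\int_{\mathbb R}|\hat a(\theta)|^2(1+T^2\theta^2)^{-H-1/2}d\theta,\qquad \hat a(\theta)=\sum_la_le^{\mathrm il\theta}.
$$

Taking partial sums $k$ times within each cell shows that $a$ is the $k$th difference of a sequence $a'$ with $|a'|\le L^k|a|$. Hence $|\hat a(\theta)|\le|\theta|^k|\hat a'(\theta)|$. By periodicity of $\hat a$ and Parseval's identity,

$$
\|a\|_H^2\lesssim\lambda\int_{-\pi}^\pi|\hat a|^2(L|\theta|)^{-2H-1}d\theta
\le\lambda\int_{-\pi}^\pi|\hat a|^2\{1+(L|\theta|)^{-2k}\}\,d\theta\lesssim\lambda|a|^2 .
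$$

For the reverse inequality, it suffices to show that half of $\int_{-\pi}^\pi|\hat a|^2$ comes from $|\theta|\le C/L$. This is immediate for bounded $L$.

Let $L$ be large. On each cell, $a$ is a polynomial of bounded degree. Its entries are thus at most $CL^{-1/2}$ times its norm on that cell, and its consecutive differences are at most $CL^{-3/2}$ times that norm. Consequently $|a_{\cdot+j}-a|^2\le C(j/L)|a|^2$ for $1\le j\le L$. Average this inequality over $1\le j\le j_1$. The average of $|e^{\mathrm ij\theta}-1|^2$ is at least $1$ when $2\pi/j_1\le|\theta|\le\pi$, so these frequencies carry a fraction at most $Cj_1/L$ of the integral. Taking $j_1=\lfloor cL\rfloor$ with $c$ small completes the proof. $\square$

Choose $Q_0\in\mathcal P_r$ with $\sup_I|\beta-Q_0|\le h^s$. For a scalar polynomial $q$ of degree at most $r$, define

$$
u_{ib}(q)=\sum_{l\in b}w_lq(t_l)\{Y_{il}-Q_0(t_l)^\top X_{il}\},\qquad
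S(q)=\frac1{nJ}\sum_{i,b}x_{ib}u_{ib}(q)+\tau^2\Omega(qQ_0).
$$

**Lemma 2.** *Suppose that $\tau^2\lesssim\lambda$ and $J\ge C_0\rho$. With probability at least $1-2e^{-cnJ}$, all eigenvalues of $\hat\Gamma$ lie in $[c\lambda,C\lambda]$. Moreover, for $\|q\|\le1$,*

$$
\lambda^{-2}E\|S(q)\|^2\lesssim h^{2s}+\frac{\rho\,(\sigma^2/T+\ell^{2s+1})}{h\,\ell^{2H}}. \tag{S2}
$$

*Proof.* By Lemma 1, $\langle Q,E\hat\Gamma\,Q\rangle\asymp\lambda\langle Q,\Omega Q\rangle$. The quantity $\langle Q,\Omega Q\rangle$ is a Riemann sum, and by (S1) it equals $\|Q\|^2\{1+O(1/J)\}$. Thus the eigenvalues of $E\hat\Gamma$ are of order $\lambda$.

For $\|Q\|=1$, let $A$ be the covariance matrix of the Gaussian vector $(\langle x_{ib},Q\rangle)_{b\le J}$. Apply Lemma 1 with each $Q_b$ a scalar multiple of $Q$ to get

$$
\|A\|\lesssim\lambda+\tau^2\lesssim\lambda. \tag{S3}
$$

Subjects are independent. Bernstein's inequality for Gaussian quadratic forms therefore shows that, for any fixed $\epsilon>0$, we have $|\langle Q,(\hat\Gamma-E\hat\Gamma)Q\rangle|\le\epsilon\lambda$ outside an event of probability $2e^{-c_\epsilon nJ}$. The unit sphere of $\mathcal P_{2r}$ has a $1/4$-net with at most $9^{p(2r+1)}$ points, and $nJ\ge C_0p$. A union bound proves the first assertion.

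For the second, choose on each cell a polynomial $Q_b\in\mathcal P_r$ within $\ell^s$ of $\beta$. Write $u_{ib}(q)=\zeta_{ib}+v'_{ib}+v''_{ib}$, where $\zeta_{ib}$ collects the measurement errors and

$$
v'_{ib}=\sum_{l\in b}w_l\,\{q(Q_b-Q_0)\}(t_l)^\top U_i(t_l),\qquad
v''_{ib}=\sum_{l\in b}w_l\,\{q(\beta-Q_b)\}(t_l)^\top U_i(t_l).
$$

Since $\tau\le\sigma$, we have $\operatorname{var}(\zeta_{ib})\lesssim\sigma^2$. Lemma 1 gives $\operatorname{var}(v'_{ib})\lesssim\lambda h^{2s}$. The bound $\sum_{l\in b}|w_l|\le\sqrt L$ gives $\operatorname{var}(v''_{ib})\lesssim L\ell^{2s}$. Hence

$$
\operatorname{var}\{u_{ib}(q)\}\lesssim\nu:=\sigma^2+\lambda h^{2s}+T\ell^{2s+1}.
$$

*The mean of $S(q)$.* The term $\tau^2\Omega(qQ_0)$ cancels the contribution of $\zeta_{ib}$ exactly. Let $\|Q\|=1$. By Cauchy–Schwarz, $|E\{\langle x_{ib},Q\rangle v'_{ib}\}|\lesssim\lambda h^s$. Next,

$$
E\{\langle x_{ib},Q\rangle v''_{ib}\}=\sum_{l'\in b}w_{l'}\Big\{\sum_{l\in b}w_lQ(t_l)^\top G(t_l,t_{l'})\Big\}\{q(\beta-Q_b)\}(t_{l'}).
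$$

The inner sum annihilates the polynomial supplied by condition (b). The whole expression is therefore at most $CL\ell^{2H}\ell^s=C\lambda\ell^s$ in absolute value. It follows that $\|ES(q)\|\lesssim\lambda h^s$.

*The variance of $S(q)$.* Let $x,u\in\mathbb R^J$ be jointly Gaussian and centered, with covariance matrices $A,B$ and cross-covariance $F$. Then $F^\top F\preceq\|A\|B$, so Isserlis' formula gives

$$
\operatorname{var}(x^\top u)=\operatorname{tr}(AB)+\operatorname{tr}(F^2)\le2\|A\|\operatorname{tr}B .
$$

This bound allows the $u_{ib}$ to be strongly dependent across cells. Together with (S3), it yields $\operatorname{var}\langle S(q),Q\rangle\lesssim\lambda\nu/(nJ)$. Summing over an orthonormal basis of $\mathcal P_{2r}$, we obtain

$$
\lambda^{-2}E\|S(q)\|^2\lesssim h^{2s}+\frac{\rho\nu}{J\lambda}.
$$

Since $\rho/J=\rho\ell/h\le1$, this is (S2). $\square$

*Completion of the proof.* If $h_*=1$, the zero estimator suffices. Assume that $h_*<1$. Then $2s+1>2H$ and $\ell_0\ge1/T$, so $\ell\asymp\ell_0$, $h\asymp h_*$ and $J\ge C_0\rho$. If $LJ>T$, then $h_*\gtrsim1$, and the zero estimator again suffices.

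In the remaining case we check that (S2) is of order at most $h_*^{2s}$ and that $\tau^2\lesssim\lambda$. First,

$$
\rho\ell^{2s+1-2H}/h\lesssim h_1^{2s+1}/h_*\le h_*^{2s}.
$$

For the noise terms there are two possibilities.

- If $\ell_0=\ell_*$, then $\sigma^2/T\le\ell_*^{2s+1}$, and the same bound covers the noise term in (S2). Also $\sigma^2/\lambda\lesssim\ell_*^{2s-2H}$, so (c) gives $\tau^2\lesssim\lambda$.
- If $\ell_0=h_*/\rho$, then both the noise term in (S2) and $\sigma^2/\lambda$ are bounded by a constant times $h_2^{2s+2H+1}/h_*^{2H+1}\le h_*^{2s}$.

For $Q\in\mathcal P_r$, the normal equations read $\langle Q,\hat\Gamma(\hat Q-Q_0)\rangle=\langle Q,S(1)\rangle$. On the event of Lemma 2 they give $\|\hat Q-Q_0\|\lesssim\|S(1)\|/\lambda$. The projection in Step 5 does not increase the error and bounds it by $2$. Therefore

$$
h^{-1}E\int_I|\hat\beta-\beta|^2\lesssim h_*^{2s}+e^{-cnJ}.
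$$

Finally,

$$
J\ge h_1/\ell_*\ge\ell_*^{-2H/(2s+1)}\ge h_*^{-2H/(2s+1)},
$$

so $e^{-cnJ}\lesssim h_*^{2s}$. Summing over the windows proves the proposition. $\square$

## 2 Proof of Proposition 2

We reveal the paths $U_i$, after which the $X_{il}$ carry no information on $\beta$. We then apply the van Trees argument (Gill and Levit, 1995) in directions that depend on these paths. We may restrict attention to estimators with $|\hat\beta|\le1$. Assume that $\sigma>0$ until the last paragraph.

**Preliminaries.** Let $\mathbf U(t)$ be the $n\times p$ matrix with rows $U_i(t)^\top$, and put $V=\mathbf U/\sqrt p$. The upper bound in (a) extends by approximation to finite signed measures $\mu$.

The singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence, in spectral norm and for each fixed $q\ge1$,

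$$
\Big(E\Big\|\int V\,d\mu\Big\|^q\Big)^{1/q}\lesssim\|\mu\|_H . \tag{S4}
$$

Suppose that $\mu$ has bounded total variation, is supported in an interval of length $O(\delta)$, and annihilates polynomials of degree less than $k$. Then $|\hat\mu(\omega)|\lesssim\min(1,|\delta\omega|^k)$, so

$$
\|\mu\|_H\lesssim\delta^H. \tag{S5}
$$

Let $\mathcal E$ be the event that the $n$ singular values of $V(\frac12)$ lie in $[c_1,1/c_1]$ and that

$$
\sup_{|t-1/2|\le3\delta_0}\|V(t)-V(\tfrac12)\|\le c_2 .
$$

For small $c_1$, the first requirement has probability at least $3/4$. For large $p$ this follows from the singular value bound, (a) and $n\le(1-\eta)p$. For the finitely many remaining pairs $(n,p)$, it follows because a standard Gaussian matrix has full rank almost surely.

By (S4), every fixed $L^q$ norm of $\|V(t)-V(t')\|$ is $O(|t-t'|^{\min(H,1/2)})$. Kolmogorov's chaining bound then shows that, for any $c_2>0$, there is a constant $\delta_0\le1/6$ for which $\Pr(\mathcal E)\ge1/2$. The constant $c_2$ is fixed in Case A below. Put $I_0=[\frac12-\delta_0,\frac12+\delta_0]$.

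**The prior.** Fix an integer $k_1>\max(s+1,k)$. Take a compactly supported orthonormal wavelet basis of class $C^{k_1}$ with $k_1$ vanishing moments (Daubechies, 1992). Start it at the level $j_0$ for which $h:=2^{-j_0}\in(c_3h_*/2,\,c_3h_*]$, where $c_3\le\delta_0$ is small. The scaling functions are counted as part of level $j_0$. Let $\phi_1,\dots,\phi_D$ be the scaling functions supported in $I_0$, so that $D\asymp1/h$.

Expand each coordinate of $\beta$ in the basis functions whose supports meet $[0,1]$. Give the scalar coefficients independent priors, with density at level $j$ equal to

$$
a_j^{-1}\cos^2\{\pi x/(2a_j)\}\quad\text{on }[-a_j,a_j],\qquad a_j=c_4\,p^{-1/2}2^{-j(s+1/2)}.
$$

The $i$th derivative of the level-$j$ part has Euclidean norm at most $Cc_42^{j(i-s)}$ for $i\le r+1$. On an interval $I$, Taylor expand the levels with $2^{-j}>|I|$ to degree $r$ and discard the others. The total error is at most $Cc_4|I|^s$. Thus the prior is supported in $\mathcal B_s$ when $c_4$ is small.

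**The information inequality.** Condition on $\mathbf U$. Let $\theta_\alpha$ be a scalar coefficient, $\psi_\alpha$ its $\mathbb R^p$-valued basis function and $\pi_\alpha$ its prior density. Its joint score is

$$
\mathcal S_\alpha=\frac{\pi_\alpha'}{\pi_\alpha}(\theta_\alpha)+\frac1\sigma\sum_{i,l}\varepsilon_{il}\,U_i(t_l)^\top\psi_\alpha(t_l).
$$

For a $C^{k_1}$ function $f=\sum f_\alpha\psi_\alpha$ supported in $I_0$, put $\mathcal S(f)=\sum f_\alpha\mathcal S_\alpha$. This series converges in $L^2$, and

$$
E\,\mathcal S(f)^2=\pi^2\sum_\alpha f_\alpha^2/a_{j(\alpha)}^2+\sigma^{-2}\sum_l|\mathbf U(t_l)f(t_l)|^2 .
$$

Integration by parts in each coefficient gives $E\{\langle\hat\beta-\beta,g\rangle\mathcal S(f)\}=\langle f,g\rangle$ for every basis function $g$ supported in $I_0$. Here the inner products are those of $L^2[0,1]$.

Suppose that, on $\mathcal E$, we are given smooth orthogonal projections $P_m(t)$ on $\mathbb R^p$, for $m=1,\dots,D$. They may depend on $\mathbf U$, and must have rank at least $p\min(\eta,\frac12)$. Apply the identity with $g=\phi_mv$ and $f=\phi_mP_mv$, and sum over $m$ and the coordinate vectors $v$. The Cauchy–Schwarz and Bessel inequalities give

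$$
E\Big(\int|\hat\beta-\beta|^2\,\Big|\,\mathbf U\Big)\gtrsim\frac{D^2p^2}{\sum_m\mathcal I_m}, \tag{S6}
$$

where

$$
\mathcal I_m=p\sum_{j\ge j_0}2^{j(2s+1)}\|\Delta_j(\phi_mP_m)\|_2^2+\sigma^{-2}\sum_l\phi_m(t_l)^2\|\mathbf U(t_l)P_m(t_l)\|_F^2 .
$$

In this formula $\Delta_j$ is the projection onto level $j$, and $\|\cdot\|_2$ is the $L^2$ Frobenius norm. We call the two terms the prior part and the data part. It suffices to construct the projections so that

$$
E(\mathcal I_m1_{\mathcal E})\lesssim p^2h^{-2s-1}. \tag{S7}
$$

Indeed, (S6) and Jensen's inequality on $\mathcal E$ then bound the Bayes risk below by a constant times $Dh^{2s+1}\asymp h_*^{2s}$. Since $h\gtrsim1/T$, we may use $\sum_l\phi_m(t_l)^2\lesssim T$ throughout.

**Case A: $h_1$ is the largest of $h_1,h_2,h_3$, or $\rho<4k$.** In this case $h\lesssim h_1$. To see this when $\rho<4k$, note that $h_3\le\rho\ell_*\lesssim h_1$ and

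$$
h_2^{2s+2H+1}\lesssim\ell_*^{2s+1}\le h_1^{2s+1}\ell_*^{2H}\le h_1^{2s+2H+1}.
$$

We shall project onto the kernel of a smoothed data matrix. Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$ that reproduces polynomials of degree less than $k$. For $\delta\le\delta_0$, put $V_\delta=\mathcal K_\delta*V$, where $\mathcal K_\delta=\delta^{-1}\mathcal K(\cdot/\delta)$. For $t\in I_0$, in every fixed $L^q$ norm,

$$
\|V_\delta(t)-V(t)\|\lesssim\delta^H,\qquad \|V_\delta^{(i)}(t)\|\lesssim\delta^{-i(1-H/k_1)}\quad(0\le i\le k_1). \tag{S8}
$$

The first bound follows from (S4) and (S5). For the second, use (S4) and consider

$$
\int|\omega|^{2i}|\hat{\mathcal K}(\delta\omega)|^2(1+\omega^2)^{-H-1/2}d\omega .
$$

This integral is $O(1)$ for $i=0$ and $O(\delta^{2H-2k_1})$ for $i=k_1$. Hölder's inequality covers the intermediate orders.

Set $\ell=\delta_0\ell_*$. If $\ell_*>1/T$, let $\bar V=V_\ell$. If $\ell_*=1/T$, let

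$$
\bar V(t)=V_\ell(t)+\sum_l\chi\{(t-t_l)/\ell\}\,(V-V_\ell)(t_l),
$$

where $\chi$ is smooth, supported in $(-\frac12,\frac12)$, and $\chi(0)=1$. The bumps have disjoint supports, so in this case $\bar V(t_l)=V(t_l)$. In both cases $\bar V$ satisfies (S8) with $\delta=\ell$, because $\ell^{H-i}\le\ell^{-i(1-H/k_1)}$.

Choose $c_2$ so small that, on $\mathcal E$ and for $t\in I_0$, the matrices $V_\delta(t)$ and $\bar V(t)$ lie in the spectral norm ball of radius $c_1/2$ around $V(\frac12)$. On this ball, the projection $\Pi(A)=A^\top(AA^\top)^{-1}A$ is smooth. Its derivative of order $i\le k_1$ in directions $E_1,\dots,E_i$ is a sum of boundedly many matrix products. Each product has rank at most $n$ and spectral norm at most $C\prod\|E_j\|$. The Frobenius norm of the derivative is thus at most $C\sqrt n\prod\|E_j\|$.

Write $\Pi_\delta=\Pi(V_\delta)$ and $\bar\Pi=\Pi(\bar V)$. The chain rule, Hölder's inequality and (S8) give, at each $t\in I_0$,

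$$
E(\|\Pi_\delta^{(i)}\|_F^21_{\mathcal E})\lesssim n\delta^{-2i(1-H/k_1)},\qquad
E(\|\bar\Pi-\Pi_\delta\|_F^21_{\mathcal E})\lesssim n\delta^{2H}\quad(\delta\ge\ell).
$$

The first bound also holds for $\bar\Pi$, with $\delta=\ell$. Since $\|\phi_m^{(i)}\|_2\lesssim h^{-i}$, Leibniz' rule yields

$$
E\{\|(\phi_m\Pi_\delta)^{(k_1)}\|_2^21_{\mathcal E}\}\lesssim n\,(h^{-2k_1}+\delta^{2H-2k_1}),
$$

and likewise for $\bar\Pi$.

Now let $\delta=2^{-j}$. For $j>j_0$, the vanishing moments imply $\|\Delta_jF\|_2\lesssim\delta^{k_1}\|F^{(k_1)}\|_2$. If $\delta<\ell$, apply this to $F=\phi_m\bar\Pi$. If $\delta\ge\ell$, apply it to $F=\phi_m\Pi_\delta$ and bound $\phi_m(\bar\Pi-\Pi_\delta)$ in $L^2$. In either case,

$$
E\{\|\Delta_j(\phi_m\bar\Pi)\|_2^21_{\mathcal E}\}\lesssim n\Big[(\delta/h)^{2k_1}+\min\big\{\delta^{2H},\ \ell^{2H}(\delta/\ell)^{2k_1}\big\}\Big].
$$

This also holds at level $j_0$, because $\|\phi_m\bar\Pi\|_2^2=n$. Multiply by $\delta^{-2s-1}$ and sum over the levels. Since $2k_1>2s+1$ and $2H\ne2s+1$, the sums are geometric, and the total is at most $Cn(h^{-2s-1}+\ell^{2H-2s-1})$.

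Take $P_m=I_p-\bar\Pi$, which has rank $p-n\ge\eta p$. The expected prior part of $\mathcal I_m1_{\mathcal E}$ is at most

$$
C\big(p^2h^{-2s-1}+pn\,\ell_*^{2H-2s-1}\big).
$$

For the data part, note that $\mathbf UP_m=\sqrt p\,(V-\bar V)P_m$. If $\ell_*=1/T$, this vanishes at the grid points. Otherwise $\sigma^2/T=\ell_*^{2s+1}$, and (S8) bounds the expected data part by

$$
C\sigma^{-2}Tpn\,\ell_*^{2H}=Cpn\,\ell_*^{2H-2s-1}.
$$

Finally, $pn\,\ell_*^{2H-2s-1}=p^2h_1^{-2s-1}\lesssim p^2h^{-2s-1}$. This proves (S7).

**Case B: $\rho\ge4k$ and $h_2$ is the largest.** Divide the supporting interval of $\phi_m$ into $\lfloor\rho/(2k)\rfloor$ equal intervals. On each of them, interpolate every $U_i$ at $k$ equally spaced points by a polynomial of degree less than $k$. These polynomials have at most $p/2$ coefficient vectors in total. Let $P_m$ be the constant projection onto their orthogonal complement.

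The prior part is at most $p^2h^{-2s-1}$. By (S4) and (S5), applied to the interpolation error, $E\|\mathbf U(t)P_m\|_F^2\lesssim np(h/\rho)^{2H}$ on the support of $\phi_m$. The expected data part is therefore bounded by a constant times

$$
\sigma^{-2}Tnp\,(h/\rho)^{2H}=p^2h^{2H}h_2^{-2s-2H-1}\le p^2h^{-2s-1}.
$$

**Case C: $\rho\ge4k$ and $h_3$ is the largest.** For small $c_3$, the support of $\phi_m$ contains at most $\rho/2$ grid points. Let $P_m$ project onto the orthogonal complement of the corresponding vectors $U_i(t_l)$, of which there are at most $p/2$. The data part is zero, and the prior part is at most $p^2h^{-2s-1}$.

**The noiseless case.** For all sufficiently small $\sigma$, the value of $h_*$, and hence the prior, is the same as for $\sigma=0$. Given $\mathbf U$, a bounded estimator based on the noiseless observations can be approximated in $L^2$ by a bounded continuous one. The risk of the latter is continuous at $\sigma=0$. By the reverse Fatou lemma, the noiseless Bayes risk is thus at least the upper limit of the Bayes risks as $\sigma\downarrow0$, and the bound carries over. $\square$

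## 3 Proof of Proposition 3

For the lower bound, use (S6) with $P_m=I_p$ and $h\asymp T^{-1/(2s+1)}$. The event $\mathcal E$ is not needed. We have $E\mathcal I_m\lesssim h^{-2s-1}+T\lesssim h^{-2s-1}$, so the risk is at least of order $h^{2s}$.

For the upper bound, use a two-step estimator as in Fan and Zhang (2000). At each $t_l$, regress $(Y_{il})_{i\le n}$ on $\mathbf U(t_l)$. Given the paths, the errors of these estimates are centered and independent across $l$. By the inverse Wishart formula, each has mean squared norm

$$
\frac{\sigma^2\operatorname{tr}G(t_l,t_l)^{-1}}{n-p-1}\lesssim1 .
$$

Fitting polynomials of degree $r$ to these estimates on windows of length $h$ gives risk $O\{h^{2s}+1/(Th)\}$. Take $h\asymp T^{-1/(2s+1)}$. $\square$

## 4 Proof of Proposition 4

Let $g\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to all polynomials of degree at most $r$. On each of the disjoint windows $(t_0,t_0+h]$, put $\beta(t_0+hx)=(ch^sg(x),0)^\top$, and put $\beta=0$ elsewhere. For small $c$, this function belongs to $\mathcal B_s$.

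Consider a window with $t_0\ge1/2$. Write $U(t_0+hx)=u+\sqrt h\,W(x)$, where $u=U(t_0)$ and $W$ is an independent planar Brownian motion. Resolve vectors parallel and perpendicular to $u$. The fitted values are

$$
Q_\parallel(x)\{|u|+\sqrt h\,W_\parallel(x)\}+\{\sqrt h\,Q_\perp(x)\}\,W_\perp(x).
$$

Treat $Q_\parallel$ and $\sqrt h\,Q_\perp$ as the parameters, and hold $(u,W)$ fixed. The Gram matrix divided by $Th$ converges to the Gram matrix of $\{|u|x^j,\ x^jW_\perp:0\le j\le r\}$ in $L^2[0,1]$. The limit is almost surely nonsingular, because $W_\perp$ is not a rational function. The conditional variance of the fitted $\sqrt h\,Q_\perp$ is therefore of exact order $\sigma^2/(Th)$.

The conditional mean of the fitted $h^{1/2-s}Q_\perp$ converges to the polynomial that multiplies $W_\perp$ in the projection of $cu_1g$ onto this span. That polynomial is almost surely nonzero. Otherwise the projection would be a polynomial, hence zero by the choice of $g$, and this would force $u_1\int gW_\perp=0$.

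For $t_0\in[\frac12,1]$, the density of $u$ is at least half the $N(0,I_2/2)$ density. Fatou's lemma thus gives, uniformly over these windows,

$$
E\|Q_\perp\|^2\gtrsim h^{2s-1}+\sigma^2/(Th^2).
$$

Since $|\beta|^2\lesssim h^{2s}=o(h^{2s-1})$, summing over the windows proves the claim. $\square$

## 5 Proof of Proposition 5

**Lower bound.** Take $O=I$. For $|b|,|b'|\le1$, the sine of the angle between $(-b,1)$ and $(-b',1)$ is at least $|b-b'|/2$. The sine is a metric on lines. Replacing an estimated line by the nearest line of this form therefore gives an estimator of $\beta(t)$ whose error is at most four times the original sine. Proposition 2 now applies.

**Upper bound.** The procedure is equivariant under orthogonal transformations, so take $O=I$. The loss is bounded, so we may assume that $h\asymp h_*$ is below a small constant.

For $Q=(Q_1,q)$ with scalar last coordinate $q$, put $R_Q=Q_1+qQ_0\in\mathcal P_{2r}$. The filtered value of $Q^\top Z$ on cell $b$ equals $\langle x_{ib},R_Q\rangle+u_{ib}(q)$. Hence

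$$
\langle Q,\hat\Gamma Q\rangle=\Gamma_{11}(R_Q,R_Q)+2\Gamma_{12}(R_Q,q)+\Gamma_{22}(q,q).
$$

Here $\Gamma_{11}$ is the operator of Lemma 2 and $\Gamma_{12}(\cdot,q)=S(q)$. With $v_{ib}=v'_{ib}+v''_{ib}$, the last block is

$$
\Gamma_{22}(q,q)=\frac1{nJ}\sum_{i,b}\big(\zeta_{ib}^2-E\zeta_{ib}^2+2\zeta_{ib}v_{ib}+v_{ib}^2\big).
$$

The $\zeta_{ib}$ are independent of one another and of the curves. For $\|q\|\le1$, the terms involving $\zeta$ therefore contribute a second moment at most $C\sigma^2\nu/(nJ)\lesssim\lambda^2h^{2s}$. The average of the $v_{ib}^2$ has $L^2$ norm at most $C\lambda(h^{2s}+\ell^{2s-2H})$, which is $O(\lambda h^s)$ because $s\ge2H$. The space of polynomials $q$ has bounded dimension, so

$$
E\xi^2\lesssim h^{2s},\qquad \xi:=(\|\Gamma_{12}\|+\|\Gamma_{22}\|)/\lambda .
$$

Fix a small constant $\epsilon$. Outside an event of probability $O(h^{2s})$, we have $\xi\le\epsilon$ and the eigenvalues of $\Gamma_{11}$ lie in $[c\lambda,C\lambda]$. We work on the event where both hold.

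Let $t_0\in I$. The oscillation of $\beta$ on $I$ tends to zero with $h$, uniformly over $\mathcal B_s$. The constant vector $N(t_0)/|N(t_0)|$ thus has criterion value at most $\{C\epsilon+o(1)\}\lambda$. Since $e$ does at least as well, $\|R_e\|^2\le C\epsilon+o(1)$. So $e$ is close to $\pm N(t_0)/|N(t_0)|$, and both $|e^\top N(t)|$ and $|e^\top(-Q_0(t),1)|$ are at least $1/2$ on $I$.

Put $\Psi=N/(e^\top N)$. Products and composition with a fixed smooth function preserve bounded subsets of the Hölder–Zygmund space (Bahouri et al., 2011, Section 2.8). Apply this with a smooth function equal to $1/x$ for $|x|\ge1/2$. It follows that some polynomial $Q^*$ of degree at most $r$ satisfies $\sup_I|Q^*-\Psi|\lesssim h^s$, uniformly in $e$. Projecting onto the affine hyperplane $e^\top x=1$, we may assume that $e^\top Q^*\equiv1$. Since $\Psi$ is proportional to $(-\beta,1)$, we have $\|R_{Q^*}\|\lesssim h^s$ and $\|Q^*\|\lesssim1$.

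If $Q=(Q_1,q)$ satisfies $e^\top Q\equiv0$, the identity $Q=(R_Q,0)+q\,(-Q_0,1)$ gives $|q|\le2|R_Q|$. Hence $\|R_Q\|\asymp\|Q\|$, and for small $\epsilon$,

$$
\langle Q,\hat\Gamma Q\rangle\gtrsim\lambda\|Q\|^2,\qquad |\langle Q,\hat\Gamma Q^*\rangle|\lesssim\lambda(h^s+\xi)\|Q\| .
$$

The minimizer $\hat N$ is therefore unique. Its normal equations, tested against $Q=\hat N-Q^*$, give $\|\hat N-Q^*\|\lesssim h^s+\xi$. Finally $|\Psi|\ge1$, so $\sin\angle(\hat N,N)\le|\hat N-\Psi|$. Taking expectations and summing over the windows completes the proof. $\square$
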